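# EXACT RATES FOR KERNEL DENSITY ESTIMATORS WITH RANDOMLY CENSORED DATA, UNIFORMLY OVER GROWING INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be the kernel density estimator with bandwidth $a_n$ built from the Kaplan–Meier estimator, and let $\bar f_n$ be the same smoothing of the lifetime distribution. Let $D_n$ be the supremum of $|f_n-\bar f_n|$ over $(-\infty,T_n-a_n]$, where $T_n$ is the $(1-\varepsilon_n)$-quantile of the observed times. Giné and Guillou proved that $D_n=O\big(\sqrt{|\log(a_n\wedge\varepsilon_n)|/(na_n\varepsilon_n)}\big)$ a.s., and asked whether this rate is attained when $\varepsilon_n\to0$. We compute $\limsup D_n/b_n$ exactly, by a series test, for arbitrary continuous lifetime and censoring distributions and for a class of norming sequences $b_n$ that includes theirs. Their rate is never attained when the follow-up covers the support of the lifetime. In the opposite case we give an explicit formula for the constant. In examples, the exact rate comes from Gaussian fluctuations or from a cluster of finitely many observations.

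*AMS subject classifications.* Primary: 62G07, 62G20, 60F15; Secondary: 62N02.

*Key words and phrases:* Censored data, product limit estimator, kernel density estimators, exact almost sure rates, series test, Harris inequality.

## 1. Introduction

Let the lifetimes $X_i$ and the censoring times $Y_i$, $i\in\mathbf N$, form two independent i.i.d. sequences with continuous distribution functions $F$ and $G$. One observes $Z_i=X_i\wedge Y_i$ and $\delta_i=\mathbf 1_{X_i\le Y_i}$. Write $H$ for the distribution function of $Z_1$, $\tau\le\infty$ for the right end point of its support, and $\hat F_n$ for the Kaplan–Meier (1958) estimator of $F$. Given a probability kernel $K$ and bandwidths $a_n\to0$, put $K_{n,t}(x)=K((t-x)/a_n)$ and

$$f_n(t)=\frac1{a_n}\int K_{n,t}\,d\hat F_n,\qquad \bar f_n(t)=\frac1{a_n}\int K_{n,t}\,dF. \tag{1.1}$$

This article concerns the almost sure behavior of

$$D_n=\sup_{t\le T_n-a_n}|f_n(t)-\bar f_n(t)|,\qquad T_n=H^{-1}(1-\varepsilon_n),\quad 0<\varepsilon_n<1. \tag{1.2}$$

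On fixed intervals bounded away from $\tau$, the exact rate was found by Diehl and Stute (1988). Xiang (1994), Deheuvels and Einmahl (2000) and Ouadah (2013) contain extensions, including functional and uniform in bandwidth laws, again on fixed intervals. For $\hat F_n$ itself, growing intervals were treated by Stute (1994), Csörgő (1996) and Giné and Guillou (1999). For $f_n$, the best result we know on growing intervals is that of Giné and Guillou (2001, Theorem 3.3 and Corollary 3.4): there is a finite constant $C$ such that

$$\limsup_{n\to\infty}\sqrt{\frac{na_n\varepsilon_n}{|\log(a_n\wedge\varepsilon_n)|}}\;D_n=C\quad\text{a.s.} \tag{1.3}$$

They take $F$, $G$ and $K$ differentiable, with $f=F'$ and $K'$ bounded and $K$ supported by $[-1,1]$. Their sequences are nonincreasing, decrease by at most a constant factor when $n$ doubles, and satisfy

$$\frac{na_n\varepsilon_n}{|\log(a_n\wedge\varepsilon_n)|}\to\infty,\qquad \frac{|\log(a_n\wedge\varepsilon_n)|}{\log\log n}\to\infty. \tag{1.4}$$

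They also require that $a_n\log^2\varepsilon_n\to0$ and that $n\varepsilon_n$ grow somewhat faster than $\log n$. They left open whether $C>0$ when $\varepsilon_n\to0$. They expected a positive answer, at least if $1-G$ and $1-H$ are comparable near $\tau$ and $\varepsilon_n>a_n$.

We replace this upper bound by an exact result. Theorem 3.5 identifies $\limsup D_n/b_n$ as the critical constant of a series of one-dimensional tail probabilities. It needs no smoothness of $F$ or $G$ beyond continuity, and allows any $\varepsilon_n$ with $n\varepsilon_n/\log\log n\to\infty$. The norming $b_n$ must vary moderately and dominate certain quantities attached to single windows. Theorem 3.6 evaluates the test in the Gaussian range.

When $f$ is bounded and (1.4) holds, these theorems give $D_n$ explicitly, up to an error of smaller order than the rate in (1.3). They also improve that rate by the factor $\sqrt{1-F(T_n)}$ (Corollary 3.7). The open question is answered in Corollary 3.8. If $F(\tau)=1$, then $C=0$. If $F(\tau)<1$ and $f(\tau-)$ exists, then

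$$C^2=2\|K\|_2^2\,f(\tau-)\,(1-F(\tau))\,\limsup_{n\to\infty}\Theta_n,$$

where

$$\Theta_n=\frac1{|\log(a_n\wedge\varepsilon_n)|}\ \sup_{x<T_n}\ \frac{1-G(T_n)}{1-G(x)}\ \log_+\frac{(T_n-x)\wedge1}{a_n}. \tag{1.5}$$

The condition $\varepsilon_n>a_n$ does not make $C$ positive, even if $F(\tau)<1$, $f(\tau-)>0$ and $G$ is differentiable. Under these hypotheses, the condition $\varepsilon_n\ge a_n^{1-\theta}$ for some $\theta\in(0,1)$ does.

Without censoring, exact laws on the whole line are due to Giné and Guillou (2002) and, with unbounded weights, to Giné, Koltchinskii and Zinn (2004). The latter assume that the density and the weight are nearly constant on windows, and show that a single observation can determine the supremum. In Example 4.3 below, a cluster of $j$ observations does so.

As in Diehl and Stute (1988), we first reduce $f_n$ to a weighted sum over the uncensored observations. We then Poissonize. Instead of bounding oscillations by exponential inequalities, we use the Harris inequality to compare their tails with those of the one-dimensional marginals. This comparison holds for every distribution, which is why one test covers both kinds of behavior.

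## 2. Comparison inequalities and other preliminaries

Put $h=1-H$, $w=1/(1-G)$, $\ell_n=\log\log n$ and $\tilde H(x)=\Pr\{Z_1\le x,\delta_1=1\}$. Thus $h(T_n)=\varepsilon_n$, and $w\,d\tilde H=dF$ on $(-\infty,\tau)$. The empirical versions of $H$ and $\tilde H$ are $H_n$ and $\tilde H_n$. The letters $I,J$ denote intervals, and $|\cdot|$ applied to a set is its Lebesgue measure.

If $\nu$ is a finite signed measure and $\phi$ is nonnegative and monotone on $J$, integration over the level sets of $\phi$ gives

$$\Big|\int_J\phi\,d\nu\Big|\le\sup_J\phi\ \sup_{I\subset J}|\nu(I)|. \tag{2.1}$$

Hence, by the Jordan decomposition, if $\phi$ vanishes off a bounded interval $J$ and has total variation $V(\phi)$ on $\mathbf R$, then

$$\Big|\int\phi\,d\nu\Big|\le V(\phi)\sup_{I\subset J}|\nu(I)|. \tag{2.2}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit rate Poisson process independent of the data. The points $(\Gamma_i,Z_i)$ with $\delta_i=1$ form a Poisson process $\Pi$ with intensity $ds\,d\tilde H(x)$. For bounded measurable $\phi$ vanishing to the right of some $T<\tau$, set

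$$W_s(\phi)=\sum_{\Gamma_i\le s}\delta_iw(Z_i)\phi(Z_i)-s\int\phi\,dF,\qquad W_s(I)=W_s(\mathbf 1_I).$$

As a process in $s$, $W_s(\phi)$ is centered, has stationary independent increments, and has variance $s\int\phi^2w\,dF$.

We use two standard inequalities. The *Harris inequality* (Last and Penrose, 2017, Theorem 20.4) says that $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ if $A$ and $B$ are both preserved by adding points to $\Pi$, or both by removing points. *Ottaviani's inequality* says that if $(S_r)_{0\le r\le s}$ is right continuous, starts at $0$, has independent increments in a normed space, and satisfies $\Pr\{\|S_s-S_r\|>y\}\le1/4$ for all $r$, then

$$\Pr\Big\{\sup_{r\le s}\|S_r\|>x+y\Big\}\le\tfrac43\Pr\{\|S_s\|>x\}.$$

**Proposition 2.1.** *Let $s,x,v>0$.*

*(a) If $0\le\phi\le\psi$ and $\operatorname{Var}W_s(\psi)\le v^2$, then, for either choice of sign,*

$$\Pr\{\pm W_s(\phi)>x+2v\}\le\tfrac43\Pr\{\pm W_s(\psi)>x\}.$$

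*(b) For every $\phi$ and every $q\in\mathbf N$,*

$$\Pr\{W_{(1+1/q)s}(\phi)>(1+1/q)x\}\le(q+1)\Pr\{W_s(\phi)>x\}.$$

*(c) If $J$ is bounded and $\operatorname{Var}W_s(J)\le v^2$, then*

$$\Pr\Big\{\sup_{r\le2s}\sup_{I\subset J}|W_r(I)|>4x+16v\Big\}\le4\Pr\{|W_s(J)|>x\}.$$

**Proof.** (a) The events $\{\pm W_s(\phi)>x+2v\}$ and $\{\pm W_s(\psi-\phi)\ge-2v\}$ are monotone in $\Pi$ in the same direction. The second has probability at least $3/4$ by Chebyshev's inequality, and together they imply $\pm W_s(\psi)>x$. Apply the Harris inequality.

(b) Write $S=W_{(1+1/q)s}(\phi)$ as the sum of its increments $S_1,\dots,S_{q+1}$ over time intervals of length $s/q$. Each $S-S_j$ is distributed as $W_s(\phi)$, and $S=q^{-1}\sum_j(S-S_j)$. So $S>(1+1/q)x$ forces $S-S_j>x$ for some $j$.

(c) Let $\|W_r\|_J=\sup_y|W_r(J\cap(-\infty,y])|$. Kolmogorov's maximal inequality in $y$ gives $\Pr\{\|W_s-W_r\|_J>2v\}\le1/4$ for $r\le s$. Ottaviani's inequality, first in $r$ and then in $y$, yields

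$$\Pr\Big\{\sup_{r\le s}\|W_r\|_J>x+4v\Big\}\le\tfrac43\Pr\{\|W_s\|_J>x+2v\}\le\tfrac{16}9\Pr\{|W_s(J)|>x\}.$$

The supremum in (c) is at most twice the sum of two copies of $\sup_{r\le s}\|W_r\|_J$. □

The next lemma records the classical bounds of Bennett and Kolmogorov in compound Poisson form. It serves only to evaluate the series test.

**Lemma 2.2.** *Let $\xi=W_s(\phi)$, where $0\le w\phi\le U$, and let $\sigma^2=\operatorname{Var}\xi>0$. Then, for $x>0$,*

$$\Pr\{|\xi|>x\}\le2\Big(1+\frac{Ux}{\sigma^2}\Big)^{-x/(2U)}\le2\exp\Big\{-\frac{x^2}{2(\sigma^2+Ux)}\Big\}. \tag{2.3}$$

*For each $\theta>0$ there is $\rho>0$, depending only on $\theta$, such that $\sigma/x\le\rho$ and $Ux/\sigma^2\le\rho$ imply*

$$\Pr\{\xi>x\}\ge\exp\{-(1+\theta)x^2/(2\sigma^2)\}. \tag{2.4}$$

**Proof.** We have $\log Ee^{\lambda\xi}=\int(e^{\lambda z}-1-\lambda z)\,d\mu(z)$ for a measure $\mu$ on $[0,U]$ with $\int z^2d\mu=\sigma^2$. This is at most $(\sigma/U)^2(e^{|\lambda|U}-1-|\lambda|U)$. Optimizing in Chernoff's bound, with $y=Ux/\sigma^2$, bounds each tail by

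$$\exp\{-(\sigma/U)^2[(1+y)\log(1+y)-y]\}.$$

Now (2.3) follows from $\log(1+y)\ge2y/(2+y)\ge y/(1+y)$.

For (2.4), fix a small $\eta>0$ and tilt the law of $\xi$ by $e^{\lambda\xi}$, with $\lambda=(1+\eta)x/\sigma^2$. The tilted mean lies between $\lambda\sigma^2$ and $\lambda\sigma^2e^{\lambda U}$, and the tilted variance is at most $\sigma^2e^{\lambda U}$. For small $\rho$, the tilted probability of $\{x<\xi<(1+2\eta)x\}$ is therefore at least $1/2$. Since $\log Ee^{\lambda\xi}\ge\lambda^2\sigma^2/2$,

$$\Pr\{\xi>x\}\ge\tfrac12\exp\{-(1+\eta)(1+3\eta)x^2/(2\sigma^2)\}.$$

Choose $\eta$, and then $\rho$, small enough. □

Finally we compare the Kaplan–Meier weights with $w$. The estimate is of the type found in Csörgő (1996) and Giné and Guillou (1999), and the proof uses the expansion of Breslow and Crowley (1974).

**Lemma 2.3.** *Assume $n\varepsilon_n/\ell_n\to\infty$. There is a constant $A_0\ge1$ such that, with*

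$$g_n(x)=A_0\sqrt{\frac{\ell_n}{n\,h(x\wedge T_n)}},$$

*the following holds a.s. for all large $n$: the jump of $\hat F_n$ at each uncensored $Z_i\le T_n$ lies between the two numbers $n^{-1}w(Z_i)(1\pm g_n(Z_i))$.*

Note that $g_n$ is nonrandom and nondecreasing, and that $\|g_n\|_\infty\to0$.

**Proof.** Let $U_n$ be the empirical distribution function of an i.i.d. uniform sequence. Csáki (1977) proved that, for some $d>0$, the limit superior of

$$\sup_{d\ell_n/n\le y\le1-d\ell_n/n}\ \frac{\sqrt n\,|U_n(y)-y|}{\sqrt{y(1-y)\ell_n}}$$

is a.s. a finite constant. Monotonicity takes care of the remaining values of $y$. By the probability integral transformation, a.s. for all large $n$ and all intervals $I$,

$$|(H_n-H)(I)|+|(\tilde H_n-\tilde H)(I)|\le A\Big(\sqrt{\ell_nh(\inf I)/n}+\ell_n/n\Big). \tag{2.5}$$

In this proof $A$ denotes nonrandom constants. Put $h_n(x)=1-H_n(x-)$ and $\rho_n(x)=\sqrt{\ell_n/(nh(x))}$. Uniformly in $x\le T_n$, we have $\rho_n(x)\to0$ and $|h_n(x)/h(x)-1|\le A\rho_n(x)$.

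Let $\Lambda=-\log(1-F)$, so that $d\Lambda=d\tilde H/h$, and let $\Lambda_n(x-)=\int_{(-\infty,x)}d\tilde H_n/h_n$. Fix $x\le T_n$ and split $(-\infty,x)$ into the intervals $I_j=\{y<x:2^{-j-1}<h(y)\le2^{-j}\}$, where $2^{-j}\ge h(x)$. Then

$$\Lambda_n(x-)-\Lambda(x)=\sum_j\int_{I_j}\frac{d(\tilde H_n-\tilde H)}{h_n}+\sum_j\int_{I_j}\Big(\frac1{h_n}-\frac1h\Big)d\tilde H.$$

Each integral over $I_j$ is at most $A2^{j/2}\sqrt{\ell_n/n}$ in absolute value. For the first, use (2.1) and (2.5). For the second, use (2.5) and $\tilde H(I_j)\le2^{-j}$. Summing gives $|\Lambda_n(x-)-\Lambda(x)|\le A\rho_n(x)$.

The product $1-\hat F_n(x-)$ has factors $1-1/m$ for certain distinct integers $m>nh_n(x)$, and $\Lambda_n(x-)$ is the sum of the corresponding $1/m$. Therefore

$$0\le-\log(1-\hat F_n(x-))-\Lambda_n(x-)\le\sum_{m>nh_n(x)}\frac1{m(m-1)}=\frac1{nh_n(x)}\le A\rho_n(x),$$

and so

$$\Big|\frac{1-\hat F_n(x-)}{1-F(x)}-1\Big|\le A\rho_n(x),\qquad x\le T_n. \tag{2.6}$$

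The jump of $\hat F_n$ at an uncensored observation $x$ is $(1-\hat F_n(x-))/(nh_n(x))$, while $w=(1-F)/h$. The lemma follows. □

## 3. The exact order of magnitude of $f_n-\bar f_n$

Let $B_k=\{n:2^{k-1}\le n\le2^k\}$. Call a positive sequence $\{b_n\}$ *moderate* if $\max_{B_k}b_n/\min_{B_k}b_n=O(1)$. Monotonicity is not required. From now on we assume that

$$K\text{ is an absolutely continuous probability density on }\mathbf R\text{ vanishing off }[-1,1], \tag{3.1}$$

$$\{a_n\}\text{ is moderate},\qquad a_n\to0,\qquad n\varepsilon_n/\ell_n\to\infty. \tag{3.2}$$

The test is stated in terms of

$$\xi_n(t)=\frac{W_n(K_{n,t})}{na_n},\qquad Q_n(x)=\frac1{a_n}\int_{-\infty}^{T_n-a_n}\Pr\{|\xi_n(t)|>x\}\,dt. \tag{3.3}$$

Thus $\xi_n(t)$ is the centered sum of a Poisson($n$) number of independent copies of $\delta_1w(Z_1)K_{n,t}(Z_1)/(na_n)$. Put

$$\sigma_n^2(t)=\operatorname{Var}\xi_n(t)=\frac1{na_n^2}\int K_{n,t}^2\,w\,dF,\qquad u_n=\frac{w(T_n)}{na_n}=\frac{1-F(T_n)}{na_n\varepsilon_n}.$$

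By Fubini's theorem,

$$\int_{-\infty}^{T_n-a_n}\sigma_n^2(t)\,dt\le\|K\|_2^2\,u_n, \tag{3.4}$$

so $Q_n(x)$ is finite for $x>0$. With suprema over intervals $I\subset(-\infty,T_n]$ of length at most $2a_n$, define

$$\bar\sigma_n^2=\frac1{na_n^2}\sup_I\int_Iw\,dF,\qquad e_n=\frac1{a_n}\sqrt{\frac{\ell_n}n}\,\sup_I\int_I\frac{dF}{\sqrt h},\qquad \zeta_n=\frac{W_n((T_n-2a_n,T_n])}{na_n}.$$

These measure the largest standard deviation of a window, the error in the Kaplan–Meier weights, and the fluctuation of the last window. Our conditions on a norming sequence are

$$\bar\sigma_n+e_n=o(b_n), \tag{3.5}$$

$$\sum_k\max_{n\in B_k}\Pr\{|\zeta_n|>Mb_n\}<\infty\quad\text{for some }M<\infty. \tag{3.6}$$

By (2.3), condition (3.6) holds if $\bar\sigma_n\sqrt{\ell_n}+u_n\ell_n=O(b_n)$. If $F$ has a bounded hazard rate, the Cauchy–Schwarz inequality gives

$$e_n=O(\bar\sigma_n\sqrt{a_n\ell_n}). \tag{3.7}$$

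**Lemma 3.1.** *Let $K^\pm_{n,t}=(1\pm g_n)K_{n,t}$. Almost surely, uniformly in $t\le T_n-a_n$,*

$$\frac{W_{\Gamma_n}(K^-_{n,t})}{na_n}-O(e_n)\le f_n(t)-\bar f_n(t)\le\frac{W_{\Gamma_n}(K^+_{n,t})}{na_n}+O(e_n).$$

**Proof.** Since $K\ge0$, Lemma 2.3 places $na_nf_n(t)$ between the two numbers

$$\sum_{i\le n}\delta_iw(Z_i)K^\pm_{n,t}(Z_i)=W_{\Gamma_n}(K^\pm_{n,t})+\Gamma_n\int K^\pm_{n,t}\,dF.$$

By the law of the iterated logarithm, eventually $|\Gamma_n/n-1|\le2\sqrt{\ell_n/n}\le2g_n$, and so $|(\Gamma_n/n)(1\pm g_n)-1|\le5g_n$. It remains to note that $a_n^{-1}\int g_nK_{n,t}\,dF\le A_0\|K\|_\infty e_n$. □

The next lemma bounds all local oscillations in terms of $Q_n$ and $\zeta_n$.

**Lemma 3.2.** *Let*

$$\Omega_n=\frac1{na_n}\sup\{|W_s(I)|:s\le2n,\ I\subset(-\infty,T_n],\ |I|\le4a_n\}.$$

*There is $A$, depending only on $K$, such that for all $n$ and all $x>\bar\sigma_n$,*

$$\Pr\{\Omega_n>Ax\}\le A\big(Q_n(x)+\Pr\{|\zeta_n|>x\}\big).$$

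**Proof.** Choose $\kappa,d>0$ and an interval $[z,z+2d]\subset[-1,1]$ on which $K\ge\kappa$. Partition $(-\infty,T_n]$ into $J_0=(T_n-2a_n,T_n]$ and

$$J_j=(y_j-da_n,y_j],\qquad y_j=T_n-2a_n-(j-1)da_n,\quad j\ge1.$$

For $j\ge1$ and $t\in[y_j+za_n,\,y_j+(z+d)a_n]$ we have $\kappa\mathbf 1_{J_j}\le K_{n,t}$. These intervals of values of $t$ have length $da_n$, have disjoint interiors, and lie in $(-\infty,T_n-a_n]$. Put $A_1=(1+2\|K\|_\infty)/\kappa\ge1$. For such $t$, Proposition 2.1(a) with $v=\|K\|_\infty na_nx$ gives

$$\Pr\{|W_n(J_j)|>A_1na_nx\}\le\tfrac43\Pr\{|\xi_n(t)|>x\}.$$

Averaging over $t$ and summing over $j$, we obtain

$$\sum_{j\ge0}\Pr\{|W_n(J_j)|>A_1na_nx\}\le\frac4{3d}Q_n(x)+\Pr\{|\zeta_n|>x\}.$$

Now apply Proposition 2.1(c) to each $J_j$, with $v=na_nx$. The result follows because an interval of length at most $4a_n$ meets at most $4/d+2$ of the $J_j$. □

**Lemma 3.3.** *Let $\{b_n\}$ be moderate and satisfy (3.5) and (3.6), and let $c>0$. If $\sum_k\max_{B_k}Q_n(cb_n)<\infty$, then $\limsup D_n/b_n\le c$ a.s.*

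**Proof.** Fix an integer $q\ge2$ and put $\theta=1/(2q)$. Split each $B_k$ into classes within which each of $n$, $a_n$ and $b_n$ varies by a factor of at most $1+\theta$. The number of classes can be bounded independently of $k$. In each class choose an index $m$ with $T_m$ maximal.

By averaging over $z\in[0,\theta a_m]$, we find a grid $t_i=T_m-a_m-z-i\theta a_m$, $i\ge0$, such that

$$\sum_i\Pr\{|\xi_m(t_i)|>cb_m\}\le\theta^{-1}Q_m(cb_m).$$

Let $c_\theta=(1+2\theta)c+\theta$. Since $\bar\sigma_m=o(b_m)$, Ottaviani's inequality and Proposition 2.1(b) give, for large $m$ and all $i$,

$$\Pr\Big\{\sup_{s\le(1+2\theta)m}|W_s(K_{m,t_i})|>c_\theta\,ma_mb_m\Big\}\le\tfrac43(q+1)\Pr\{|\xi_m(t_i)|>cb_m\}.$$

By these bounds, Lemma 3.2 and the Borel–Cantelli lemma, a.s. for all but finitely many classes,

$$\sup_i\sup_{s\le(1+2\theta)m}|W_s(K_{m,t_i})|\le c_\theta\,ma_mb_m,\qquad\Omega_m\le A(c\vee M)b_m. \tag{3.8}$$

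By the strong law, eventually also $\Gamma_n\le(1+2\theta)m$ for every $n$ in the class of $m$.

Take such an $n$ and $t\le T_n-a_n$. Then $t\le T_m-a_m+\theta a_m$, so $|t-t_i|\le2\theta a_m$ for some $i$. The functions $K^\pm_{n,t}-K_{m,t_i}$ vanish off a subinterval of $(-\infty,T_m]$ of length at most $4a_m$. Their total variation is at most $\chi(\theta)+\|g_n\|_\infty(V(K)+\|K\|_\infty)$, where

$$\chi(\theta)=\sup_{|\lambda-1|\le\theta,\ |y|\le2\theta}\int|\lambda K'(\lambda(u+y))-K'(u)|\,du.$$

Lemma 3.1, (2.2) and (3.8) now yield

$$\limsup_{n\to\infty}D_n/b_n\le(1+\theta)^3\big(c_\theta+A(c\vee M)\chi(\theta)\big)\quad\text{a.s.}$$

Translations and dilations act continuously on $L_1$, so $\chi(\theta)\to0$ as $\theta\to0$. Let $q\to\infty$. □

**Lemma 3.4.** *Let $\{b_n\}$ satisfy (3.5), and let $c>0$.*

*(a) If $\sum_k\max_{B_k}Q_n(cb_n)=\infty$, then $\limsup D_n/b_n\ge c$ a.s.*

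*(b) If $Q_n(cb_n)/\log n\to\infty$ along an infinite set $\mathcal N\subset\mathbf N$, then $\liminf_{n\in\mathcal N}D_n/b_n\ge c$ a.s.*

**Proof.** Fix $c'\in(0,c)$ and $q\in\mathbf N$, and put $\theta=1/(2q+2)$ and $\beta_n=na_nb_n$. Apply Proposition 2.1(a) to $(1-\|g_n\|_\infty)K_{n,t}\le K^-_{n,t}$ with the plus sign, and to $K_{n,t}\le K^+_{n,t}$ with the minus sign. For large $n$ and all $t\le T_n-a_n$, this gives

$$\Pr\{|\xi_n(t)|>cb_n\}\le\tfrac43\Pr\{W_n(K^-_{n,t})>c'\beta_n\}+\tfrac43\Pr\{W_n(-K^+_{n,t})>c'\beta_n\}.$$

Integrate in $t$, keep the larger of the two terms, and average over the translates of a grid of mesh $2a_n$. We obtain finitely many functions $\psi_{n,i}$, each of the form $K^-_{n,t}$ or $-K^+_{n,t}$ with $t\le T_n-a_n$, which vanish off disjoint open intervals and satisfy

$$\sum_i\Pr\{W_n(\psi_{n,i})>c'\beta_n\}\ge Q_n(cb_n)/6.$$

By Lemma 3.1, $D_n\ge\max_iW_{\Gamma_n}(\psi_{n,i})/(na_n)-O(e_n)$ a.s.

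Let $A_{n,i}$ be the event that

$$(W_{(1-\theta)n}-W_{\theta n})(\psi_{n,i})>(1-2\theta)c'\beta_n\quad\text{and}\quad\sup_{(1-\theta)n\le s\le2n}|(W_s-W_{(1-\theta)n})(\psi_{n,i})|\le\theta\beta_n,$$

and let $E_{n,i}=\{|W_{\theta n}(\psi_{n,i})|\le\theta\beta_n\}$. These three requirements are independent. By Kolmogorov's inequality and (3.5), the last two have probability tending to one, uniformly in $i$. Since $(1+1/q)(1-2\theta)=1$, Proposition 2.1(b) gives, for large $n$,

$$\sum_i\Pr(A_{n,i})\ge\frac{Q_n(cb_n)}{12(q+1)}. \tag{3.9}$$

Eventually $(1-\theta)n\le\Gamma_n\le2n$, and then the occurrence of some $A_{n,i}\cap E_{n,i}$ implies

$$D_n/b_n\ge(1-2\theta)c'-2\theta-o(1). \tag{3.10}$$

As $q$ and $c'$ are arbitrary, it suffices to show that a.s. such an event occurs for infinitely many $n$ in case (a), and for all large $n\in\mathcal N$ in case (b).

For fixed $n$, the events $A_{n,i}\cap E_{n,i}$ are independent. For large $n$, the probability that none occurs is at most $\exp\{-Q_n(cb_n)/(24(q+1))\}$. In case (b) this is summable over $\mathcal N$, which proves (b).

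In case (a), let $n_k$ maximize $Q_n(cb_n)$ over $B_k$. Take an integer $p$ with $2^p\ge4/\theta$, and restrict $k$ to a residue class modulo $p$ along which the series still diverges. The time intervals $(\theta n_k,2n_k]$ are then disjoint. List the corresponding pairs $(A_{n_k,i},E_{n_k,i})$ as $(A_j,E_j)$, $j\ge1$, in nondecreasing order of $k$. The $A_j$ are independent, so by (3.9) infinitely many of them occur a.s. Moreover, $E_j$ is independent of $(A_l)_{l\ge j}$. Decomposing according to the last $A_j$ that occurs, as in the Feller–Chung lemma, we get

$$\Pr\Big(\bigcup_{j=j_0}^{j_1}(A_j\cap E_j)\Big)\ge\inf_{j\ge j_0}\Pr(E_j)\ \Pr\Big(\bigcup_{j=j_0}^{j_1}A_j\Big).$$

Letting $j_1\to\infty$ and then $j_0\to\infty$ shows that a.s. infinitely many $A_j\cap E_j$ occur. □

Lemmas 3.3 and 3.4(a) together prove the main result.

**Theorem 3.5.** *Let $F$ and $G$ be continuous, and assume (3.1) and (3.2). For every moderate sequence $\{b_n\}$ satisfying (3.5) and (3.6),*

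$$\limsup_{n\to\infty}\ \frac1{b_n}\sup_{t\le T_n-a_n}|f_n(t)-\bar f_n(t)|=\inf\Big\{c>0:\ \sum_k\max_{n\in B_k}Q_n(cb_n)<\infty\Big\}\quad\text{a.s.},$$

*where $Q_n$ is given by (3.3) and $\inf\emptyset=\infty$.*

When single observations are negligible, the test can be evaluated from the variances alone. Define

$$N_n(\sigma)=\frac1{a_n}\big|\{t\le T_n-a_n:\sigma_n(t)>\sigma\}\big|,\qquad r_n=\sup_{\sigma>0}\ \sigma\sqrt{2\log_+\big(N_n(\sigma)\log n\big)}. \tag{3.11}$$

This expression is modelled on the classical estimate of the maximum of independent Gaussian variables with unequal variances (see Ledoux and Talagrand, 1991, Chapter 3). By (3.4),

$$N_n(\sigma)\le\|K\|_2^2\,u_n/(a_n\sigma^2). \tag{3.12}$$

**Theorem 3.6.** *Let $F$ and $G$ be continuous, and assume (3.1) and (3.2). Let $\{b_n\}$ be moderate, with*

$$r_n+\bar\sigma_n\sqrt{\ell_n}=O(b_n),\qquad e_n+u_n\Big(\ell_n+\log_+\frac1{a_nb_n}\Big)=o(b_n). \tag{3.13}$$

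*Then $\limsup_n(D_n-r_n)/b_n=0$ a.s. If moreover $\bar\sigma_n\sqrt{\ell_n}=o(b_n)$, then*

$$D_n=r_n+o(b_n)\quad\text{a.s.}$$

**Proof.** Every sequence of the same order as $b_n$ is moderate and satisfies (3.5) and (3.6). Fix $\eta>0$ and put $U=\|K\|_\infty u_n$.

*Upper bound.* Let $x_n=r_n+\eta b_n$. Choose $\theta>0$ so small that $p_n=x_n^2/(1+\theta)$ satisfies $p_n-r_n^2\ge\eta^2b_n^2/2$ for all large $n$. We split the integral $Q_n(x_n)$ according to the size of $y(t)=Ux_n/\sigma_n^2(t)$. Points with $\sigma_n(t)=0$ contribute nothing.

Where $y(t)>\theta$, (2.3) bounds the integrand by $2y(t)^{-1}(1+\theta)^{1-x_n/(2U)}$ for large $n$. By (3.4) and $\|K\|_2^2\le\|K\|_\infty$, this part of $Q_n(x_n)$ is at most

$$\frac2{a_nx_n}(1+\theta)^{1-x_n/(2U)},$$

which is $O((\log n)^{-2})$ by (3.13).

Where $y(t)\le\theta$, the integrand is at most $2\exp\{-p_n/(2\sigma_n^2(t))\}$. By the definition of $r_n$, we have $N_n((2v)^{-1/2})\le e^{r_n^2v}/\log n$. The left side vanishes for $v\le v_0=1/(2\|K\|_\infty^2\bar\sigma_n^2)$. So this part of $Q_n(x_n)$ is at most

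$$2\int_{v_0}^\infty p_ne^{-p_nv}N_n((2v)^{-1/2})\,dv\le\frac{2p_n}{p_n-r_n^2}\,\frac{e^{-(p_n-r_n^2)v_0}}{\log n}.$$

Since $\bar\sigma_n^2\ell_n=O(b_n^2)$, this is $O((\log n)^{-1-c})$ for some $c>0$.

Thus $\sum_k\max_{B_k}Q_n(x_n)<\infty$. Lemma 3.3 gives $\limsup D_n/x_n\le1$, and hence $\limsup(D_n-r_n)/b_n\le\eta$ a.s.

*Lower bound.* Let $\mathcal N=\{n:r_n>2\eta b_n\}$. Off $\mathcal N$ we trivially have $D_n-r_n\ge-2\eta b_n$. Now put $x_n=(r_n-\eta b_n)\vee\eta b_n$. For $n\in\mathcal N$, choose $\sigma$, depending on $n$, with

$$2\sigma^2\log(N_n(\sigma)\log n)\ge(r_n-\eta b_n/2)^2\ge\eta^2b_n^2. \tag{3.14}$$

Then $N_n(\sigma)>0$, so $\sigma\le\|K\|_\infty\bar\sigma_n$. For $y=u_nb_n/\sigma^2$, relations (3.12)–(3.14) give

$$\eta^2y\le\frac{2u_n}{b_n}\log\frac{\|K\|_2^2\,y\log n}{a_nb_n}\le o(1)(1+y),$$

and therefore $y\to0$. Consequently $Ux_n/\sigma_n^2(t)\to0$ and $\sigma_n(t)/x_n\to0$, uniformly over those $t\le T_n-a_n$ with $\sigma_n(t)>\sigma$.

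Apply (2.4) at these points, with $\theta$ so small that $(r_n-\eta b_n/2)^2-(1+\theta)x_n^2\ge\eta^2b_n^2$. For large $n\in\mathcal N$,

$$Q_n(x_n)\ge N_n(\sigma)\exp\Big\{-\frac{(1+\theta)x_n^2}{2\sigma^2}\Big\}\ge\frac1{\log n}\exp\Big\{\frac{\eta^2b_n^2}{2\|K\|_\infty^2\bar\sigma_n^2}\Big\}.$$

If $\mathcal N$ contains all large integers, the series in Lemma 3.4(a) diverges for the norming $x_n$ and $c=1$. So, whether it does or not, $\limsup(D_n-r_n)/b_n\ge-2\eta$ a.s. If $\bar\sigma_n^2\ell_n=o(b_n^2)$, then $Q_n(x_n)/\log n\to\infty$ along $\mathcal N$, and Lemma 3.4(b) gives the same bound for the limit inferior. Let $\eta\to0$. □

**Corollary 3.7.** *Assume (3.1) and (3.2), let $F$ have a bounded density $f$, and let $\{\varepsilon_n\}$ be moderate. Let $\{L_n\}$ be moderate, with $L_n\ge\log(1/a_n)$, $L_n/\ell_n\to\infty$ and $u_nL_n\to0$. Then, almost surely,*

$$D_n=r_n+o\big(\sqrt{u_nL_n}\big)\qquad\text{and}\qquad\limsup_{n\to\infty}\sqrt{\frac{na_n\varepsilon_n}{(1-F(T_n))L_n}}\ D_n\le\|K\|_2\sqrt{2\|f\|_\infty}.$$

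Under (1.4), the choice $L_n=|\log(a_n\wedge\varepsilon_n)|$ is allowed and $n\varepsilon_n/\ell_n\to\infty$. So the corollary contains the theorem of Giné and Guillou (2001), without their two further conditions on the sequences. If also $\log(1/a_n)/\ell_n\to\infty$, one may take $L_n=\log(1/a_n)$.

**Proof.** For $T\le T'<\tau$ we have $1\le w(T')/w(T)\le h(T)/h(T')$. Hence $w(T_n)$ is moderate, and so is $b_n=\sqrt{u_nL_n}$. Clearly $\bar\sigma_n^2\le2\|f\|_\infty u_n$. Since $\int_I(1-F)^{-1/2}dF\le2(\int_I dF)^{1/2}$, we have $e_n=O(\sqrt{u_n\ell_n})$. Also

$$\frac{u_n}{b_n}\Big(\ell_n+\log_+\frac1{a_nb_n}\Big)=O\Big(\sqrt{u_nL_n}+\sqrt{u_n}\log\frac1{u_n}\Big)=o(1).$$

Put $M_n(z)=N_n(\|K\|_2\sqrt{zu_n})$. This vanishes for $z\ge\|f\|_\infty$, and is at most $1/(za_n)$ by (3.12). Therefore

$$\frac{r_n^2}{2\|K\|_2^2u_nL_n}=\sup_{0<z\le\|f\|_\infty}\frac{z\log_+M_n(z)}{L_n}+o(1),\qquad\frac{z\log_+M_n(z)}{L_n}\le z+\frac1{L_n}. \tag{3.15}$$

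In particular $r_n=O(b_n)$. Both assertions now follow from Theorem 3.6 and (3.15). □

**Corollary 3.8.** *Assume (3.1), and let $F$ have a bounded density $f$. Let $\{a_n\}$ and $\{\varepsilon_n\}$ be moderate, tend to zero and satisfy (1.4). Put $L_n=|\log(a_n\wedge\varepsilon_n)|$. Then (1.3) holds with $C=\limsup_nr_n\sqrt{na_n\varepsilon_n/L_n}$. Moreover:*

*(a) If $F(\tau)=1$, in particular if $\tau=\infty$, then $C=0$.*

*(b) If $F(\tau)<1$ and $f(\tau-)$ exists, then, with $\Theta_n$ as in (1.5),*

$$\frac{na_n\varepsilon_n}{L_n}D_n^2=2\|K\|_2^2\,f(\tau-)(1-F(\tau))\,\Theta_n+o(1)\quad\text{a.s.}$$

*(c) In the situation of (b), suppose that $f(\tau-)>0$, that $1-G(x)=O(\tau-x)$ as $x\uparrow\tau$, and that eventually $\varepsilon_n\ge a_n^{1-\theta}$ for some $\theta\in(0,1)$. Then $C>0$.*

**Proof.** The formula for $C$ and part (a) are immediate from Corollary 3.7, as $T_n\to\tau$.

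(b) Here $\tau<\infty$ and $w(T_n)\to\infty$. Write $f_0=f(\tau-)$ and $\omega_n(x)=w(x)/w(T_n)$. We must show that the supremum in (3.15) equals $f_0\Theta_n+o(1)$.

The quantity $v_n(t)=\sigma_n^2(t)/(\|K\|_2^2u_n)$ is a weighted average of $f\omega_n$ over $[t-a_n,t+a_n]$, and $a_nM_n(z)=|\{t\le T_n-a_n:v_n(t)>z\}|$. Fix $\eta>0$, and choose $d\in(0,1)$ with $|f-f_0|\le\eta$ on $[\tau-d,\tau)$. For large $n$, $v_n(t)>\eta$ forces $t-a_n\ge\tau-d$, and $\omega_n(x)\ge\eta$ forces $x\ge\tau-d$.

Suppose $z\ge\eta$ and $1<M<M_n(z)$. Then $v_n(t)>z$ for some $t\le T_n-a_n-Ma_n$. The point $x=t+a_n$ satisfies $z<(f_0+\eta)\omega_n(x)$ and $Ma_n\le T_n-x\le1$. Hence $z\log M\le(f_0+\eta)L_n\Theta_n$. The values $z<\eta$ contribute at most $\eta+o(1)$ to the supremum, by (3.15).

Conversely, suppose $\omega_n(x)\ge\eta$ and $T_n-x\ge4a_n$. Then $v_n\ge(f_0-\eta)\omega_n(x)$ on $[x+a_n,T_n-a_n]$. So $M_n(z)\ge(T_n-x)/(2a_n)$ whenever $0<z<(f_0-\eta)\omega_n(x)$. All other $x$ contribute at most $\eta+o(1)$ to $\Theta_n$. Since $0\le\Theta_n\le1$ and $\eta$ is arbitrary, (b) follows.

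(c) Let $x_j=G^{-1}(1-2^{-j})$. For some $c>0$ we have $\tau-x_j\ge c2^{-j}$ for all $j$. Since $x_j\uparrow\tau$, it follows that $x_j-x_{j-1}\ge c2^{-j}$ for infinitely many $j$. For such a $j$, let $n$ be the first index with $T_n\ge x_j$. As $w(T_n)$ is moderate, $2^j\le w(T_n)\le A2^j$ for a constant $A$. Thus

$$\omega_n(x_{j-1})\ge\frac1{2A},\qquad T_n-x_{j-1}\ge c2^{-j}\ge c\varepsilon_n\ge ca_n^{1-\theta}.$$

Here $L_n=\log(1/a_n)$, so $\limsup\Theta_n\ge\theta/(2A)$. □

## 4. Examples

Throughout this section, $a_n=n^{-\alpha}$ and $\varepsilon_n=c_0n^{-\gamma}$, with $\alpha,\gamma\in(0,1)$ and $c_0>0$.

**Example 4.1 (limited follow-up).** In Corollary 3.8(b), let $\alpha+\gamma<1$, and let $1-G(\tau-y)$ be regularly varying with index $\beta>0$ as $y\downarrow0$. Then $\tau-T_n=n^{-\gamma/\beta+o(1)}$. The inequality $\omega_n(x)\ge\eta$ forces $T_n-x=O(\tau-T_n)$, while $x=T_n-\eta(\tau-T_n)$ gives $\omega_n(x)\to(1+\eta)^{-\beta}$. Hence the limit superior in (1.3) is a limit, and

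$$C^2=2\|K\|_2^2\,f(\tau-)(1-F(\tau))\,\frac{(\alpha-\gamma/\beta)_+}{\alpha\vee\gamma}.$$

For instance, take $F$ normal, $G$ differentiable with $1-G(\tau-y)=y/\log(1/y)$ for small $y>0$, $K$ smooth, and $\varepsilon_n=2a_n=2n^{-1/5}$. All the hypotheses of Giné and Guillou (2001) hold, $1-G$ and $1-H$ are comparable, and $\varepsilon_n>a_n$. Nevertheless $C=0$.

**Example 4.2 (exponential data).** Let $1-F(x)=e^{-x}$ and $1-G(x)=e^{-\beta x}$ for $x\ge0$, and assume

$$\alpha+\gamma\min\{1,2\beta/(1+\beta)\}<1.$$

The maximum of $fw$ on $[0,T_n]$ is $V_n=\varepsilon_n^{-(\beta-1)_+/(\beta+1)}$. The ratio $na_n\sigma_n^2(t)/(\|K\|_2^2V_n)$ is at most $1$. It vanishes off an interval of length $O(\log n)$, and for each $\eta>0$ it exceeds $1-\eta$ on an interval of fixed length. So

$$r_n\sim b_n:=\|K\|_2\sqrt{\frac{2V_n\log(1/a_n)}{na_n}}.$$

We have $\bar\sigma_n^2\le2V_n/(na_n)$, (3.7) applies, and $u_n/b_n$ decays like a power of $n$. Theorem 3.6 therefore gives

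$$D_n/b_n\to1\quad\text{a.s.}$$

This exact rate is smaller than the one in (1.3) by a power of $n$. For $\beta<1$, it covers cases in which $na_n\varepsilon_n\to0$.

If $\alpha<(1-\beta)/(1+\beta)$, the same limit holds for the supremum over the whole line. Indeed, (2.6) shows that $f_n+\bar f_n=O(e^{-T_n}/a_n)$ uniformly to the right of $T_n-a_n$, and this is $o(b_n)$ when $\gamma$ is close to $1$.

**Example 4.3 (Pareto data).** Let $1-F(x)=x^{-p}$ and $1-G(x)=x^{-\beta}$ for $x\ge1$, with $p>0$ and $\beta>p+1$. Then $T_n$ is of order $n^\vartheta$, where $\vartheta=\gamma/(p+\beta)$. Suppose that $\kappa=\alpha+\gamma+\vartheta-1$ is positive, which is compatible with (1.4). Suppose also that $(\alpha+\vartheta)/\kappa$ is not an integer. Then

$$\lim_{n\to\infty}na_n(1-G(T_n))\,D_n=j\,\|K\|_\infty\quad\text{a.s.},\qquad j=\Big\lfloor\frac{\alpha+\vartheta}\kappa\Big\rfloor\ge1. \tag{4.1}$$

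To prove this, take $b_n=u_n$. We have $\bar\sigma_n^2/u_n^2=O(n^{-\kappa})$. This gives (3.5) by (3.7), and (3.6) by Chebyshev's inequality.

For $t\le T_n/\log^2n$, the summands of $\xi_n(t)$ are $O(u_n/\log^2n)$. By (2.3), these $t$ contribute less than any power of $n$ to $Q_n(cu_n)$.

For larger $t\le T_n-a_n$, the number of points of $\Pi$ in $(0,n]\times[t-a_n,t+a_n]$ is Poisson with mean at most $n^{-\kappa+o(1)}$. Each point adds at most $\|K\|_\infty u_n$ to $\xi_n(t)$, and the centering is $o(u_n)$. If $c>j\|K\|_\infty$, the event $|\xi_n(t)|>cu_n$ thus requires at least $j+1$ points, and

$$Q_n(cu_n)\le n^{\alpha+\vartheta-(j+1)\kappa+o(1)}.$$

The exponent is eventually bounded above by a negative constant, so Lemma 3.3 applies.

If $0<c<j\|K\|_\infty$, take $\eta$ small and $t\in[(1-\eta)T_n,T_n-a_n]$. Then $j$ points in the set where $K_{n,t}\ge(1-\eta)\|K\|_\infty$ suffice for $\xi_n(t)>cu_n$. Hence $Q_n(cu_n)$ is at least a positive constant times $n^{\alpha+\vartheta-j\kappa}$, and Lemma 3.4(b) completes the proof of (4.1).

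The results carry over to adaptive intervals. If $\varepsilon_n\to0$ and $0<\eta<1$, then (2.5) shows that, a.s. for large $n$,

$$H^{-1}(1-(1+\eta)\varepsilon_n)\le H_n^{-1}(1-\varepsilon_n)\le H^{-1}(1-(1-\eta)\varepsilon_n).$$

Letting $\eta\to0$, we see that the limits in all three examples, and Corollary 3.8(a), remain true when the supremum is taken over $t\le H_n^{-1}(1-\varepsilon_n)-a_n$.

Theorem 3.5 does not cover normings so small that (3.5) or (3.6) fails. Such normings can be the relevant ones when $T_n$ lies within a bandwidth of a finite end point $\tau$. Corollary 3.8 still gives the value of $C$ in that case, but we do not determine the exact rate there in general.
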